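# Nonlinear kernel density estimation for binned data: when binning helps

Claude

*Autonomous unpublished manuscript*

Blower and Kelsall defined a kernel density estimate for binned data as a fixed point of a nonlinear smoothing operator, intending it to imitate the estimate from the unbinned data. We ask whether it can be better than that estimate, and show that it can, by a power of the sample size $N$. For a smooth density on $\mathbb R^d$, convex bins of width $\delta$ and bandwidth $h=O(\delta)$, every choice of fixed point has mean integrated squared error of exact order $h^4+\delta^6+(N\delta^d)^{-1}$. The rate $N^{-6/(d+6)}$ is therefore attained, while the unbinned estimate is limited to $N^{-4/(d+4)}$. For cubic bins we find the constants, and show that over a range of coarse bin-widths the optimal bandwidth is asymptotic to an explicit multiple of $(N\delta^{d+2})^{-1/2}$. The proof treats the fixed point equation as a nonlocal Schrödinger equation whose potential is a step function.

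*Keywords:* bandwidth; binned data; histospline; kernel estimation; mean integrated squared error

## 1. Introduction

This paper concerns the accuracy of the density estimator of Blower and Kelsall (2002). Let $X_1,\dots,X_N$ be independent observations with density $f$ on $\mathbb R^d$. We write $K=K_h$ both for the centred Gaussian density with covariance $h^2I$ and for convolution by it. When $f$ is smooth, the unbinned estimate $N^{-1}\sum_iK(x-X_i)$ has, at its best bandwidth, a mean integrated squared error of exact order $N^{-4/(d+4)}$; see Wand and Jones (1995).

Suppose that we are told only the number $n_j$ of observations in each cell $A_j$ of a partition. Blower and Kelsall take as their estimate a positive solution of $\hat f=T\hat f$, where

$$Tu(x)=\sum_j\frac{n_j}{N}\,\frac{\int_{A_j}K(x-y)u(y)\,dy}{\int_{A_j}u(y)\,dy}.\tag{1.1}$$

Empty bins contribute nothing to the sum. Their aim is to recover the unbinned estimate as nearly as possible. We ask instead whether $\hat f$ can *outperform* it.

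Their simulations suggest the question. In their Table 1 the binned estimate sometimes has the smaller error, although this could be noise. Their Table 2 contains a clearer pattern, on which they do not comment. For bin-width $0.3$ and $N=100,300,1000,3000$, the median optimal bandwidths are $0.128$, $0.074$, $0.039$, $0.024$. After multiplication by $N^{1/2}$ these become

$$1.28,\qquad 1.28,\qquad 1.23,\qquad 1.31.\tag{1.2}$$

An imitation of the unbinned estimate would have optimal bandwidth proportional to $N^{-1/5}$.

Earlier work on binned kernel estimates measures what binning costs. Moving each observation to the centre of its bin adds a bias of order $\delta^2$, where $\delta$ is the bin-width (Scott and Sheather 1985; Hall and Wand 1996). Work on (1.1) has mainly concerned the algorithm. Blower and Kelsall study convergence of the iterates of $T$. Braun *et al.* (2005) and Fan *et al.* (2011) connect such iterations with local likelihood and with the smoothed EM algorithm of Silverman *et al.* (1990). The estimator is still used as a benchmark (Danisman *et al.* 2026), but we know of no published expansion of its risk.

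The closest results concern the quadratic histospline of Boneva *et al.* (1971), which is linear in the counts and can be negative. Its accuracy on the line was studied by Wahba (1975) and Lii and Rosenblatt (1975), and Minnotte (1998) obtained higher orders. Tobler (1979) and Dyn and Wahba (1982) gave versions for spatial regions. There are also non-negative estimators designed to have small bias, such as those of Jones *et al.* (1995) and Koo and Kooperberg (2000). The operator $T$ was not designed for this purpose, and it uses only a positive kernel.

We make the following assumptions as $N\to\infty$.

(i) The bins are convex and partition $\mathbb R^d$. Each $A_j$ contains the open ball of radius $\delta/\kappa$ about a point $x_j$, and lies in the ball of radius $\kappa\delta$ about $x_j$, where $\kappa$ is fixed. We call the bins *cubic* when they form a regular grid of cubes of side $\delta$ with centres $x_j$.

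(ii) The density $f$ is of class $C^4$. For each $0<\varepsilon<1$ it satisfies $\int f^\varepsilon<\infty$ and $|\partial^\alpha f|\le C_\varepsilon f^{1-\varepsilon}$ for $0\le|\alpha|\le4$.

(iii) For some fixed $\nu>0$, we have $\delta\le N^{-\nu}$ and $N\delta^d\ge N^\nu$.

Condition (ii) holds for finite mixtures of normal and lognormal densities, including the one in Blower and Kelsall's simulations.

We do not need uniqueness of the fixed point. For each histogram and each $h>0$, let $\hat f$ be any fixed point. For $h=0$, let $\hat f$ be any $L^2$ limit of fixed points along a sequence $h\to0$; such limits exist by Proposition 4.3. With $\|\cdot\|$ denoting the $L^2$ norm, we put

$$\operatorname{MISE}(h)=\mathbb E\|\hat f-f\|^2,\qquad J=f\,\nabla(\Delta f/f),$$

where $J=0$ at the zeros of $f$.

**Theorem 1.1.** *Fix $\Lambda\ge1$. Uniformly for $0\le h\le\Lambda\delta$,*

$$\operatorname{MISE}(h)\asymp h^4+\delta^6+\frac1{N\delta^d}.\tag{1.3}$$

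*For cubic bins, with the same uniformity,*

$$\operatorname{MISE}(h)\sim\frac{h^4}{4}\|\Delta f\|^2+\frac{\delta^6}{30240}\|J\|^2+\frac{\Psi_d(h/\delta)}{N\delta^d},\tag{1.4}$$

*where $\Psi_d$ is given by* (6.4). *In particular, $\Psi_1(0)=(3+5\sqrt3)/10$.*

There is no term of order $\delta^4$, so we obtain at once the answer to our question.

**Corollary 1.2.** *Let $0\le h\le\delta^{3/2}$ and $N^{-1/(d+4)}\ll\delta\ll N^{-2/(3d+12)}$. Then the ratio of $\operatorname{MISE}(h)$ to the error of the optimally smoothed unbinned estimate tends to zero. For $\delta\asymp N^{-1/(d+6)}$ we have $\operatorname{MISE}(h)\asymp N^{-6/(d+6)}$.*

The next result exhibits the exponent seen in (1.2). Its second part requires more precision than (1.4) provides.

**Theorem 1.3.** *Let the bins be cubic and let $N\delta^{d+4}\to\infty$. Then $\inf_{h>0}\operatorname{MISE}(h)\sim\operatorname{MISE}(0)$. Suppose also that $N\delta^{d+6}\to0$, and put*

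$$h_*=\left(\frac{2\gamma_d}{\|\Delta f\|^2\,N\delta^{d+2}}\right)^{1/2},\tag{1.5}$$

*where $\gamma_d>0$ is given by* (6.5) *and $\gamma_1=(51\sqrt3-39)/10$. Then every sequence of bandwidths $h>0$ with $\operatorname{MISE}(h)\le\operatorname{MISE}(h_*)$ satisfies $h/h_*\to1$.*

The mechanism is easiest to see at $h=0$. There the estimate reproduces the bin masses, and $\Delta\hat f/\hat f$ is constant on each occupied bin. Thus the function being approximated by steps is $\Delta f/f$. The error in that approximation has size $\delta$ and oscillates on the scale $\delta$, so inverting the Laplacian gains a further factor $\delta^2$. The difficulties are that (1.1) is nonlinear, that it degenerates as $h/\delta\to0$, and that bins in the tails are almost empty.

Section 2 discusses practical consequences. Section 3 treats a linear version of the problem, and Section 4 gives deterministic bounds for every fixed point. We combine these in Section 5 to linearize the estimator. Theorems 1.1 and 1.3 are proved in Sections 6 and 7.

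## 2. Practical consequences

For the standard normal density on the line, (1.4) with $h=0$ is least at $\delta\approx3.75N^{-1/7}$, where it is about $0.36N^{-6/7}$. The corresponding leading term for the unbinned estimate is $0.33N^{-4/5}$.

The constants $1/30240$ and $(3+5\sqrt3)/10$ are those of the quadratic histospline, whose error has $f'''$ in place of $J$. For the normal density, $\|J\|^2/\|f'''\|^2=16/15$. At the optimal bin-widths, non-negativity therefore costs only a factor $(16/15)^{1/7}<1.01$.

Blower and Kelsall advise taking $h=0$ when the sample is very large relative to the bins. Theorem 1.3 shows that on the line this is optimal to first order as soon as $N\delta^5\to\infty$.

The agreement between (1.2) and (1.5) is in the exponent only. Their test density has $\|f''\|^2\approx90$, so (1.5) gives $h_*N^{1/2}\approx2$. Our theorem requires $\delta\to0$, whereas $0.3$ is nearly twice the standard deviation of one component of that density. We do not analyse their cross-validation rule.

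## 3. The linear problem

We write $\lambda=h/\delta$ and $M=N\delta^d$, and assume $0<\lambda\le\Lambda$ unless stated otherwise. Constants $C,c>0$ depend only on $d,\kappa,\Lambda$, and from Section 5 onwards also on $f$ and $\nu$. In comparisons between bandwidths, a prime marks objects belonging to a second bandwidth $0<h'\le h$.

Let $Pu$ be the step function formed from the bin averages of $u$, and let $Q=I-P$. We introduce the operator

$$L=\lambda^{-2}(I-K)=-\frac{\delta^2}{2}\int_0^1K_{h\sqrt t}\,\Delta\,dt\tag{3.1}$$

and its Dirichlet form

$$\mathcal E(u,v)=\langle Lu,v\rangle=\frac1{2\lambda^2}\iint K(x-y)\{u(x)-u(y)\}\{v(x)-v(y)\}\,dx\,dy,$$

with $\mathcal E(u)=\mathcal E(u,u)$. Plancherel's theorem gives

$$\mathcal E(u)\le\delta^2\|\nabla u\|^2,\qquad\|Lu\|\le\delta^2\|\Delta u\|,\qquad\|Lu+\tfrac12\delta^2\Delta u\|\le\lambda^2\delta^4\|\Delta^2u\|,\tag{3.2}$$

and a change of variables gives

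$$\lambda^{-2}\int K(z)\,|z/\delta|^2e^{|z|/\delta}\,dz\le C.\tag{3.3}$$

For fixed $0<\theta<1$ there are smooth functions $0\le\varphi_j\le1$, supported inside $A_j$, with $\int\varphi_j\ge(1-\theta)|A_j|$ and $|\partial^\alpha\varphi_j|\le C_\theta\delta^{-|\alpha|}$ for $|\alpha|\le4$. To construct them, shrink $A_j$ slightly towards $x_j$ and mollify its indicator function. We shall fix $\theta$ in Lemma 4.2. Applying (3.2) to linear combinations of the $\varphi_j$ and using duality, we obtain

$$\delta^{-d}\sum_j\Big\{\langle u,\varphi_j\rangle^2+\langle u,L\varphi_j\rangle^2+\lambda^{-4}\langle u,(L-L')\varphi_j\rangle^2\Big\}\le C\|u\|^2.\tag{3.4}$$

The following Poincaré inequality is of a known type; see Ponce (2004).

**Lemma 3.1.** *For each bin,*

$$\int_{A_j}(Qu)^2\le\frac{C}{\lambda^2}\iint_{A_j\times A_j}K(x-y)\{u(x)-u(y)\}^2\,dx\,dy.$$

*Consequently $\|Qu\|^2\le C\mathcal E(u)$.*

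**Proof.** Given $x,y\in A_j$, divide the segment between them into $n=\lceil1/\lambda\rceil$ equal parts by points $z_0,\dots,z_n$. Each map $(x,y)\mapsto(z_k,z_{k+1})$ has Jacobian $n^{-d}$, and $|z_k-z_{k+1}|\le2\kappa h$. At such distances $K\ge ch^{-d}$. By the Cauchy–Schwarz inequality,

$$2|A_j|\int_{A_j}(Qu)^2=\iint_{A_j\times A_j}\{u(x)-u(y)\}^2\le Cn^{d+2}h^d\iint_{A_j\times A_j}K(x-y)\{u(x)-u(y)\}^2.$$

Finally, $n^{d+2}h^d\le C\lambda^{-2}|A_j|$. □

Thus $QLQ$ is invertible on the range of $Q$, and we can define

$$S=(QLQ)^{-1}Q,\qquad\Pi=I-SL.$$

The operator $S$ is self-adjoint, and $P\Pi=P$, $\Pi Q=0$, $QL\Pi=0$. Hence $\Pi u$ minimizes $\mathcal E$ among functions with the same bin masses as $u$. It is a nonlocal form of Tobler's interpolant, without the positivity constraint. Since $\langle r,Sr\rangle=\mathcal E(Sr)$, Lemma 3.1 also gives

$$\|Sr\|\le C\sup\{\langle r,u\rangle:\ Pu=0,\ \mathcal E(u)\le1\}.\tag{3.5}$$

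**Lemma 3.2.** *The operators $S,\Pi,LS,L\Pi$ on $L^2$ have norms at most $C$. The operators*

$$S-S',\qquad\Pi-\Pi',\qquad KS-K'S',\qquad K\Pi-K'\Pi'$$

*have norms at most $C\lambda^2$.*

**Proof.** Lemma 3.1 bounds $S$. Let $Eu=\sum_j\varphi_j\int_{A_j}u\big/\int\varphi_j$. Then $PE=P$, and $\|E\|+\|LE\|\le C$ by (3.2). This bounds, in turn, $\Pi=\Pi E=E-SLE$, then $LS=I-\Pi^*$, and then $L\Pi=LE-(LS)(LE)$.

Put $\beta(t)=(1-e^{-t})^{-1}-t^{-1}$, so that $0\le\beta\le1$ and $\beta(0+)=1/2$. The reciprocal of the Fourier multiplier of $L$ is

$$2\delta^{-2}|\xi|^{-2}+\lambda^2\beta(h^2|\xi|^2/2).$$

The first term does not depend on $h$, so $L'-L=L\Theta L'$ with $\|\Theta\|\le\lambda^2$. Therefore

$$S-S'=S(L'-L)S'=(SL)\Theta(L'S'),\qquad\Pi-\Pi'=S(L'-L)\Pi'=(SL)\Theta(L'\Pi').$$

The remaining bounds follow from $K=I-\lambda^2L$. □

In particular, $S$ and $\Pi$ have norm limits $S_0$ and $\Pi_0$ as $h\to0$, and these are also the limits of $KS$ and $K\Pi$. At $h=0$ we use these operators, with $K=I$.

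## 4. Bounds on the fixed point

Fixed points exist by the argument of Blower and Kelsall (2002, Theorem 3.1). Let $A$ be the closure of the union of the occupied bins. Consider the continuous functions on $A$ with values between $\min_{x,y\in A}K(x-y)$ and $K(0)$. The operator $T$ maps this set continuously into an equicontinuous subset of itself, so Schauder's theorem applies.

Let $H=\sum_jn_j\mathbb I_{A_j}/(N|A_j|)$ be the histogram. Given a fixed point, put $w=H/P\hat f$ and $g=w\hat f$. Then $w$ has a constant value $w_j$ on $A_j$, and

$$\hat f=Kg,\qquad Pg=H,\qquad Lg=Vg\quad\text{on the occupied bins},\tag{4.1}$$

where $V$ has the constant value $V_j=\lambda^{-2}(1-1/w_j)$ on an occupied bin $A_j$. The function $g$ vanishes on the empty bins.

**Lemma 4.1.** *We have $V_j\le C$ on every occupied bin, and*

$$g(x)\le C\delta^{-d}\int e^{-|x-y|/\delta}H(y)\,dy,\qquad x\in\mathbb R^d.$$

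**Proof.** Let $\varphi=\varphi_j/\|\varphi_j\|$, taking $\theta=1/2$ for this proof. On $A_j\times A_j$ we have

$$2\varphi(x)\varphi(y)\le\varphi(x)^2g(y)/g(x)+\varphi(y)^2g(x)/g(y).$$

Together with Jensen's inequality on the Fourier side, this gives

$$\frac1{w_j}=\int_{A_j}\varphi^2\,\frac{Kg}{g}\ge\langle\varphi,K\varphi\rangle\ge\exp(-\tfrac12h^2\|\nabla\varphi\|^2)\ge e^{-C\lambda^2}.$$

Hence $V_j\le C$, and $g\le e^{C\lambda^2}Kg$ everywhere. Iterating $\lceil\lambda^{-2}\rceil$ times, we obtain $g\le CK_sg$ for some $\delta\le s\le C\delta$. Now $K_s(x-y)\le C\delta^{-d}e^{-|x-y|/\delta}$. This majorant varies by a bounded factor as $y$ ranges over a bin, and on each bin $g$ and $H$ have the same mass. □

The next lemma is the main nonlinear estimate. It says that wherever the histogram is nearly flat, so is every fixed point. The proof borrows two standard devices from elliptic theory: testing with a reciprocal of the solution (Moser 1961), and exponential weights (Agmon 1982). We write $\|u\|_j^2=|A_j|^{-1}\int_{A_j}u^2$.

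**Lemma 4.2.** *There are constants $\theta$ and $R_0$ with the following property. Let $R\ge R_0$, $m>0$ and $0\le\omega\le1/2$. Suppose that $|H/m-1|\le\omega$ on the ball of radius $3R\delta$ about $x_j$, and that $H\le me^{\sqrt R}$ everywhere. Then*

$$\langle g,\varphi_j\rangle\ge\tfrac14m|A_j|,\qquad|V_j|+\|g/m-1\|_j\le C\big(\omega+e^{-\sqrt R}\big).$$

**Proof.** By homogeneity we may take $\delta=m=1$ and $x_j=0$. Let $B_R$ be the ball of radius $R$ about $0$. Lemma 4.1 gives $g\le Ce^{\sqrt R}$ everywhere, and $g\le C_0$ on $B_{2R}$ for a constant $C_0\ge1$. We fix $\theta=1/(4C_0)$. Let $D$ be the union of the bins that meet $B_R$. For $A_k\subset D$,

$$\langle g,\varphi_k\rangle\ge\tfrac12|A_k|-C_0\theta|A_k|=\tfrac14|A_k|.$$

Put $u=g-1$, $\rho(x)=e^{-\mu|x|}$ and $\mathcal I=\int\rho^2u^2$, where $0<\mu\le1/4$ will be chosen below. Constants are independent of $\mu$ unless so marked. We have $V_k\langle g,\varphi_k\rangle=\int u\,L\varphi_k$, and $|L\varphi_k(x)|\le Ce^{-|x-x_k|}$ by (3.1). Hence $V_k^2\le C\int e^{-|x-x_k|}u^2$, and summation gives

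$$\int_D\rho^2V^2\le C\mathcal I.\tag{4.2}$$

It therefore suffices to bound $\mathcal I$.

Let $\zeta=(\rho-e^{-\mu R})_+$. Testing (4.1) with $\zeta^2(1-1/g)$, extended by zero outside $B_R$, we obtain

$$\mathcal E\big(g,\zeta^2(1-1/g)\big)=\int_D\zeta^2Vu=\int_DV\,P(\zeta^2)\,(H-1)+\int_DV\,Q(\zeta^2)\,u.\tag{4.3}$$

Since $P(\zeta^2)\le C\rho^2$ and $|Q(\zeta^2)|\le C\mu\rho^2$, inequality (4.2) bounds the right-hand side by $C_\mu\omega\mathcal I^{1/2}+C\mu\mathcal I$.

For the left-hand side, order a pair of points so that $a=g(x)\ge b=g(y)$. Pairs with $a=0$ contribute nothing. For the others put $s=\zeta(x)$, $t=\zeta(y)$ and $q=(a-b)/a$. If $b=0$ then $t=0$, and terms with a factor $t$ are read as zero. We have

$$\begin{aligned}(a-b)\Big\{s^2\Big(1-\frac1a\Big)-t^2\Big(1-\frac1b\Big)\Big\}&=t^2\frac{(a-b)^2}{ab}+\{2t(s-t)+(s-t)^2\}\,q\,(a-1)\\&\ge\tfrac12t^2q^2-2(s-t)^2\{(a-1)^2+(b-1)^2\}.\end{aligned}$$

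Here we used $(a-b)^2/(ab)\ge q^2$ and $q(a-1)\ge-(b-1)^2$. The latter is clear for $a\ge1$; for $a<1$, both $q$ and $1-a$ are at most $1-b$.

We integrate against $K(x-y)/(2\lambda^2)$. Since

$$|s-t|\le\mu|x-y|e^{\mu|x-y|}\min\{\rho(x),\rho(y)\},$$

the negative term contributes at most $C\mu^2\mathcal I$ in absolute value, by (3.3). Let $D_1$ be the union of the bins contained in $B_{R/2}$. When $R$ is large in terms of $\mu$, we have $\zeta\ge\rho/2$ on $D_1$, and also $q\ge(a-b)/C_0$ there. By Lemma 3.1, the positive term contributes at least $c\int_{D_1}\rho^2(Qu)^2$. Thus (4.3) yields

$$\int_{D_1}\rho^2(Qu)^2\le C\mu\mathcal I+C_\mu\omega\mathcal I^{1/2}.$$

On $D_1$ we have $|Pu|\le\omega$, and elsewhere $|u|\le Ce^{\sqrt R}$. Hence

$$\mathcal I\le C\mu\mathcal I+C_\mu\big(\omega\mathcal I^{1/2}+\omega^2+e^{2\sqrt R-\mu R/2}\big).$$

Choosing $\mu$ small and then $R_0$ large, we obtain $\mathcal I\le C(\omega^2+e^{-2\sqrt R})$. □

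We can also identify the estimate at zero bandwidth.

**Proposition 4.3.** *Fix the histogram. Every sequence of fixed points with $h\to0$ has a subsequence that converges in $L^2$. Its limit $u$ is a probability density in $W^{1,2}(\mathbb R^d)$ with $Pu=H$. In the interior of $A$ it satisfies $-\frac12\delta^2\Delta u=Vu$, for some $V$ that is constant on each bin.*

**Proof.** By Lemma 4.1, both $\|g\|$ and $\mathcal E(g)=\int_AVg^2$ remain bounded. The multiplier of $L$ increases with $|\xi|$ and tends to $\delta^2|\xi|^2/2$, and all the $g$ are supported in $A$. The Kolmogorov–Riesz criterion gives a convergent subsequence, and Fatou's lemma places its limit $u$ in $W^{1,2}$. The estimates have the same limit, since $\|\hat f-g\|^2\le\lambda^2\mathcal E(g)$. Clearly $u\ge0$ and $Pu=H$.

For test functions $\varphi$ supported in the interior of $A$, we have $\langle g,L\varphi\rangle=\langle Vg,\varphi\rangle$. Taking $\varphi$ inside $A_j$ with $\langle u,\varphi\rangle>0$ shows that $V_j$ converges. We may then pass to the limit for every $\varphi$. □

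Since $u$ vanishes outside $A$, it satisfies a Dirichlet boundary condition, although none was imposed in (1.1).

## 5. Linearization

We write $X\prec Y$, or $X=O_\prec(Y)$, when $|X|\le C_\varepsilon N^\varepsilon Y$ for every $\varepsilon>0$, with non-random constants. Throughout, $N$ is large. Put

$$W=H-Pf,\qquad\sigma(x)=(x-x_j)/\delta\quad(x\in A_j),\qquad r_0=\tfrac12J\cdot\sigma.$$

Then $\mathbb EW=0$ and $\mathbb E\|W\|^2\le C/M$. By (ii), $|J|\le C_\varepsilon f^{1-\varepsilon}$, so $\|r_0\|\le C$.

**Theorem 5.1.** *Let $\mathcal R$ be the supremum of*

$$\|\hat f-Kf-\delta^3KSr_0-K\Pi W\|$$

*over $0\le h\le\Lambda\delta$ and all choices of $\hat f$. Then $\mathbb E\mathcal R^2\prec\delta^8+\delta^2M^{-1}+M^{-2}$.*

The supremum is measurable because it is a function of the counts. We work with $h>0$, since the case $h=0$ follows by taking limits for each histogram.

We first separate the well-filled bins from the tails. Let

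$$R=(\log N)^3,\qquad\eta=R/M,\qquad\tau=\eta/(f+\eta),\qquad f_j=f(x_j),$$

and let $\Omega$ be the union of the bins with $f_j\ge\eta$. As $\eta\ge1/N$, condition (ii) gives $|\partial^\alpha f|\prec f+\eta$. So $\log(f+\eta)$ has Lipschitz constant $O_\prec(1)$, and

$$\tau(y)\le e^{|x-y|/(2\delta)}\tau(x)\ \text{ for all }x,y,\qquad\frac{\tau(y)}{\tau(x)}=1+O_\prec(\delta)\ \text{ for }|x-y|\le4R\delta.\tag{5.1}$$

In particular, $f\le2\eta$ outside $\Omega$. From $f/(f+\eta)\le(f/\eta)^\varepsilon$ and $\tau f^{1-\varepsilon}\le\eta^{1-2\varepsilon}f^\varepsilon$, valid for $\varepsilon<1/2$, we also obtain

$$|\Omega|\le C\int\frac f{f+\eta}\prec1,\qquad\|\tau\Delta f\|+\|\tau J\|\prec M^{-1}.\tag{5.2}$$

Let $p_k=\int_{A_k}f$, and let $\mathcal G$ be the event that $|n_k-Np_k|\le(Np_k)^{1/2}\log N$ whenever $f_k\ge\eta/2$. Such bins have $Np_k\ge cR$, so there are at most $N$ of them. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le2N\exp\{-c(\log N)^2\}$.

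Always $H\le C\delta^{-d}\le CN$. On $\mathcal G$, therefore, Lemma 4.2 applies with $m=f_j$ to each $A_j\subset\Omega$. Together with (5.1), it gives

$$\langle g,\varphi_j\rangle\ge cf_j\delta^d,\qquad|V_j|\le\omega_j,\qquad\|g-f\|_j+\|Qg\|_j\le\omega_jf_j,\tag{5.3}$$

where the non-random numbers $\omega_j$ satisfy $\omega_j\prec\delta+(Mf_j)^{-1/2}$ and $\max_j\omega_j\le C(\log N)^{-1/2}$.

Put $e=g-f$. Since $Pe=W$ and $I=\Pi+SL$, we have the exact identity

$$e=\Pi W+Sr+z,\qquad r=\mathbb I_\Omega QLe,\qquad z=S(\mathbb I_{\Omega^c}Le).\tag{5.4}$$

The next two lemmas deal with $z$ and $r$.

**Lemma 5.2.** *On $\mathcal G$ we have $\|z\|\le Y$, where $Y=C(\|\tau H\|+\|\tau\Delta f\|)$. Moreover, $\mathbb EY^2\prec M^{-2}$.*

**Proof.** By (3.1) and (5.1), $\|\mathbb I_{\Omega^c}Lf\|\le C\|\tau\Delta f\|$. By Lemma 4.1, (5.1) and Young's inequality, $\|\tau g\|\le C\|\tau H\|$. For the first assertion it thus suffices to show that $\|S(\mathbb I_{\Omega^c}Lg)\|\le C\|\tau g\|$.

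Let $\chi=\min\{1,(3-f/\eta)_+\}$. This function equals $1$ outside $\Omega$ and has Lipschitz constant at most $1/\delta$, and $\tau\ge1/4$ wherever $\chi>0$. We write

$$\mathbb I_{\Omega^c}Lg=\chi Lg-\mathbb I_\Omega\chi Vg.$$

The last term has norm at most $C\|\tau g\|$, by (5.3). For the other term we use the local energy

$$\Gamma(x)=\frac1{2\lambda^2}\int K(x-y)\{g(x)-g(y)\}^2dy=g(x)Lg(x)-\tfrac12L(g^2)(x).$$

Lemma 4.1 gives $gLg\le Cg^2$ everywhere. Also $|\Delta(\tau^2)|\prec\tau^2$, so $|L(\tau^2)|\le C\tau^2$ by (3.1) and (5.1). Therefore $\int\tau^2\Gamma\le C\|\tau g\|^2$.

Now let $Pu=0$ and $\mathcal E(u)\le1$. Then $\mathcal E(\chi u)\le2\mathcal E(u)+C\|u\|^2\le C$, and

$$\langle\chi Lg,u\rangle=\mathcal E(g,\chi u)\le\Big(2\int_{\{\chi>0\}}\Gamma\Big)^{1/2}\mathcal E(\chi u)^{1/2}\le C\|\tau g\|.$$

The required bound follows from (3.5).

Finally, $\mathbb EH^2\le(Pf)^2+CPf/M\le C(f+\eta)Pf$. Hence $\mathbb E\|\tau H\|^2\le C\eta^2\int f/(f+\eta)$, and (5.2) completes the proof. □

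**Lemma 5.3.** *On $\mathcal G$,*

$$\|r-\delta^3Qr_0\|\prec\delta\|e\|+\delta^4+\delta M^{-1/2}+M^{-1}.$$

**Proof.** The part of $Qr_0$ outside $\Omega$ has norm $O_\prec(M^{-1})$, by (5.2). On $A_j\subset\Omega$, let $U$ have the constant value $U_j=-\frac12\delta^2\Delta f(x_j)/f_j$, which is $O_\prec(\delta^2)$. Then on $\Omega$,

$$r=Q(Uf-Lf)+(V-U)Qf+VQe.\tag{5.5}$$

We take the three terms in turn.

The function $U_jf+\frac12\delta^2\Delta f$ vanishes at $x_j$, and its gradient there is $\frac12\delta^2J(x_j)$. On $A_j$ its second derivatives are $O_\prec(\delta^2f_j)$, and $|J-J(x_j)|\prec\delta f_j$. By Taylor's theorem and (3.2),

$$\|\mathbb I_\Omega(Uf-Lf-\delta^3r_0)\|\prec\delta^4.\tag{5.6}$$

For the second term, (4.1) gives

$$(V_j-U_j)\langle g,\varphi_j\rangle=\langle e,L\varphi_j-U_j\varphi_j\rangle+\langle Lf-U_jf,\varphi_j\rangle.$$

By (3.4), (5.3) and (5.6), it follows that $\|\mathbb I_\Omega(V-U)f\|\le C(\|e\|+\delta^3)$. Since $|Qf|\prec\delta f$ on $\Omega$, the second term has norm $O_\prec(\delta\|e\|+\delta^4)$.

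For the third term, (5.3) gives

$$\|VQe\|_j\prec\delta\|e\|_j+(Mf_j)^{-1/2}\omega_jf_j\prec\delta\|e\|_j+\delta(f_j/M)^{1/2}+M^{-1}.$$

We square, multiply by $|A_j|$ and sum, using $|\Omega|\prec1$. □

**Proof of Theorem 5.1.** By (5.4) and the two lemmas, on $\mathcal G$ we have

$$\|e-\Pi W-\delta^3Sr_0\|\prec\delta\|e\|+\delta^4+\delta M^{-1/2}+M^{-1}+Y.$$

Now $\|e\|$ exceeds the left-hand side by at most $C(\|W\|+\delta^3)$. As $\delta\le N^{-\nu}$, we can absorb the term $\delta\|e\|$ and obtain

$$\|e-\Pi W-\delta^3Sr_0\|\prec\delta\|W\|+\delta^4+\delta M^{-1/2}+M^{-1}+Y.\tag{5.7}$$

The right-hand side depends neither on $h$ nor on the fixed point. Since $Ke=\hat f-Kf$, it also bounds $\mathcal R$ on $\mathcal G$, and its mean square is of the stated order. On $\mathcal G^c$ we use $\|g\|\le C\|H\|\le CN^{1/2}$, which makes the contribution of that event smaller than every power of $1/N$. □

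## 6. Bias and variance

**Proof of Theorem 1.1.** By (iii), $\mathbb E\mathcal R^2=o(\delta^6+M^{-1})$. It is therefore enough to prove (1.3) and (1.4) for

$$\|Kf-f+\delta^3KSr_0\|^2+\mathbb E\|K\Pi W\|^2.\tag{6.1}$$

We may assume $h>0$, by Lemma 3.2. We have $\|Kf-f\|^2\sim\frac14h^4\|\Delta f\|^2$. Lemma 3.1 and (3.2) give $\|Qu\|\le C\delta\|\nabla u\|$, so that

$$|\langle Kf-f,Kv\rangle|\le\|QK(Kf-f)\|\,\|v\|\le C\delta h^2\|v\|\qquad\text{when }Pv=0.\tag{6.2}$$

The cross term in (6.1) is thus $O(h^2\delta^4)=o(h^4+\delta^6)$. As $H$ is an average of independent terms,

$$\mathbb E\|K\Pi W\|^2=\frac1N\sum_jp_j\frac{\|K\Pi\mathbb I_{A_j}\|^2}{|A_j|^2}-\frac1N\|K\Pi f\|^2.\tag{6.3}$$

The last term is $o(1/M)$. Lemma 3.2 now gives the upper bound in (1.3).

*Lower bounds.* Let $v=\Pi\mathbb I_{A_j}$. From $QLv=0$ we obtain $v=\mathbb I_{A_j}+QKv$. Hence $2\|Kv\|\ge\|K\mathbb I_{A_j}\|\ge c|A_j|^{1/2}$, and (6.3) is at least $c/M$.

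Next, $J$ is not identically zero. Otherwise $\Delta f/f$ would be constant on a component $D$ of $\{f>0\}$. By (ii), $f$ and its derivatives up to order four vanish on $\partial D$. So $f\mathbb I_D$ would be an $L^2$ eigenfunction of the Laplacian on $\mathbb R^d$, and no such function exists.

Take a non-zero smooth radial function $\phi\ge0$ supported in the open ball of radius $1/\kappa$, and put $u=(PJ\cdot\sigma)\phi(\sigma)$. Then $Pu=0$ and $\|Lu\|\le C$. Since $\|J-PJ\|\to0$, we also have $\langle r_0,u\rangle\ge c\|J\|^2$ for large $N$. But $\langle r_0,u\rangle=\langle Sr_0,Lu\rangle$, so $\|Sr_0\|\ge c$ and $\|KSr_0\|\ge c-C\lambda^2$. This supplies the term $\delta^6$ when $\lambda$ is below a small constant. For the other values of $\lambda$ we have $h^4\ge\delta^6$. This proves (1.3).

*The bias for cubic bins.* Replacing $KS$ by $S_0$ changes $\delta^6\|KSr_0\|^2$ by $O(h^2\delta^4)$. So we must show that $\|S_0r_0\|^2\to\|J\|^2/30240$. Since $\|S_0\|\le C$, it suffices by approximation to do this with $J$ replaced by a smooth vector field of compact support.

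Let $\psi(t)=t/24-t^3/6$ for $|t|\le1/2$. Its periodic extension is continuously differentiable, and

$$-\psi''(t)=t,\qquad\int_{-1/2}^{1/2}\psi=0,\qquad\int_{-1/2}^{1/2}\psi^2=\frac1{30240}.$$

The function $u=\sum_{i=1}^dJ_i\,\psi(\sigma_i)$ belongs to $W^{2,2}$. It satisfies $-\frac12\delta^2\Delta u=r_0+O(\delta)$ and $Pu=O(\delta)$ in $L^2$. Letting $h\to0$ in $SLu=u-\Pi Pu$, we obtain $S_0r_0=u+O(\delta)$. Finally, $\|u\|^2\to\|J\|^2/30240$.

*The variance for cubic bins.* By scaling, the first term in (6.3) is $\Psi_d(\lambda)/M$. Here $\Psi_d(\lambda)=\|Kv\|^2$ is computed with $\delta=1$, and $v$ is the image under $\Pi$ of the indicator of the centred unit cube. Put

$$s(\xi)=\prod_{i=1}^d\frac{\sin(\xi_i/2)}{\xi_i/2},\qquad\xi^k=\xi+2\pi k,\qquad s_k=s(\xi^k),\qquad t_k=\tfrac12\lambda^2|\xi^k|^2\qquad(k\in\mathbb Z^d).$$

Since $Lv$ is a step function, the Fourier transform $\mathcal Fv$ is a periodic function multiplied by $s(\xi)/(1-e^{-t_0})$. The bin masses of $v$ give $\sum_ks_k\,\mathcal Fv(\xi^k)=1$, which determines the periodic factor. Writing $\operatorname{av}$ for the average over $\xi\in[-\pi,\pi]^d$, we obtain

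$$\Psi_d(\lambda)=\operatorname{av}\frac{\sum_ks_k^2\,(e^{t_k}-1)^{-2}}{\big\{\sum_ks_k^2\,(1-e^{-t_k})^{-1}\big\}^2},\tag{6.4}$$

with $\Psi_d(0)$ defined as the limit. This proves (1.4). The value of $\Psi_1(0)$ is found in the next lemma. □

**Lemma 6.1.** *Let $a_n=\sum_ks_k^2|\xi^k|^{-2n}$. As $\lambda\to0$, we have $\Psi_d(\lambda)=\Psi_d(0)-\gamma_d\lambda^2+o(\lambda^2)$, where*

$$\Psi_d(0)=\operatorname{av}\frac{a_2}{a_1^2},\qquad\gamma_d=\frac12\operatorname{av}\Big(\frac1{a_1}+\frac{a_2}{a_1^3}\Big).\tag{6.5}$$

*For $d=1$ these equal $(3+5\sqrt3)/10$ and $(51\sqrt3-39)/10$.*

**Proof.** With $\beta$ as in Lemma 3.2, the fraction in (6.4) is

$$\frac{\sum_ks_k^2\big[|\xi^k|^{-2}+\frac12\lambda^2\{\beta(t_k)-1\}\big]^2}{\big\{a_1+\frac12\lambda^2\sum_ks_k^2\beta(t_k)\big\}^2}.$$

Here $\sum_ks_k^2=1$, and $\beta(t_k)\to1/2$ boundedly. On $[-\pi,\pi]^d$ we have $a_1\ge c|\xi|^{-2}$ and $a_2\le|\xi|^{-2}a_1\le Ca_1^2$. The difference quotients with respect to $\lambda^2$ are therefore bounded, and dominated convergence gives (6.5).

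For $d=1$, put $q=(2+\cos\xi)/3$. Differentiating $\sum_k(\xi+2\pi k)^{-2}=\{2\sin(\xi/2)\}^{-2}$, we find

$$\frac1{a_1}=\frac{6(1-q)}q,\qquad\frac{a_2}{a_1^2}=\frac{3q^2+9q-2}{10q^2}.$$

The averages of $q^{-1},q^{-2},q^{-3}$ are $\sqrt3$, $2\sqrt3$ and $9\sqrt3/2$, which give the stated values. □

## 7. Choice of bandwidth

We first exclude large bandwidths.

**Lemma 7.1.** *For every $h\ge\delta$, we have $\|\hat f-f\|+\|W\|\ge c\delta^2$.*

**Proof.** On each bin, $P|g-\hat f|=|H-P\hat f|$. Hence $P|g-f|\le|W|+2P|\hat f-f|$. Since the bins have diameter at most $2\kappa h$, we also have $K|u|\le CK_{2h}P|u|$. Therefore

$$\|Kf-f\|\le\|\hat f-f\|+\|K(g-f)\|\le C(\|\hat f-f\|+\|W\|).$$

The left-hand side increases with $h$, and at $h=\delta$ it is at least $c\delta^2$. □

In the range of Theorem 1.3, the gain from using $h_*$ instead of $0$ can be smaller than the error allowed by Theorem 5.1. We therefore compare the estimates at two bandwidths directly.

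**Lemma 7.2.** *Let the bins be cubic and let $M\delta^6\to0$. Uniformly for $0<h'\le h\le\delta$,*

$$\operatorname{MISE}(h)-\operatorname{MISE}(h')=\frac{h^4-h'^4}4\|\Delta f\|^2+\frac{\Psi_d(\lambda)-\Psi_d(\lambda')}M+o\Big(h^4+\frac{\lambda^2}M\Big)+O_\prec(M^{-3/2}).$$

**Proof.** Write $\|u\|_{\mathcal G}=(\mathbb E\|u\|^2\mathbb I_{\mathcal G})^{1/2}$. Since $\delta^3=o(M^{-1/2})$, inequality (5.7) and Lemmas 5.2 and 5.3 give, at either bandwidth,

$$\|e\|_{\mathcal G}=O(M^{-1/2}),\qquad\|r\|_{\mathcal G}=o(M^{-1/2}),\qquad\|z\|_{\mathcal G}\prec M^{-1}.\tag{7.1}$$

On $\mathcal G$, for $A_j\subset\Omega$, the two equations (4.1) give

$$(V_j-V_j')\langle g,\varphi_j\rangle=\langle g-g',L\varphi_j-V_j'\varphi_j\rangle+\langle e',(L-L')\varphi_j\rangle+\langle(L-L')f,\varphi_j\rangle.$$

By (3.2), (3.4) and (5.3), it follows that

$$\|\mathbb I_\Omega(V-V')f\|\le C(\|g-g'\|+\lambda^2\|e'\|+\lambda^2\delta^4).$$

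On $\Omega$ we have $r-r'=(V-V')Qg+V'Q(g-g')-Q(L-L')f$. Using (5.3) again, we obtain

$$\|r-r'\|\le C(\log N)^{-1/2}(\|g-g'\|+\lambda^2\|e'\|)+C\lambda^2\delta^4.$$

In the other direction, (5.4) and Lemma 3.2 give

$$\|g-g'\|\le C\lambda^2(\|W\|+\|r'\|)+C\|r-r'\|+2Y.$$

These two inequalities and (7.1) imply that $\|r-r'\|_{\mathcal G}=o(\lambda^2M^{-1/2})+O_\prec(M^{-1})$. Hence $F=K(Sr+z)$ satisfies

$$\|F\|_{\mathcal G}=o(M^{-1/2}),\qquad\|F-F'\|_{\mathcal G}=o(\lambda^2M^{-1/2})+O_\prec(M^{-1}).\tag{7.2}$$

The event $\mathcal G^c$ is negligible as before, because $Sr+z=e-\Pi W$ always has norm $O(N^{1/2})$.

Since $\hat f-f=(Kf-f)+K\Pi W+F$, we have

$$\operatorname{MISE}(h)=\|Kf-f\|^2+\mathbb E\|K\Pi W\|^2+2\mathbb E\langle Kf-f,F\rangle+\mathbb E\langle2K\Pi W+F,F\rangle.$$

The first two terms give the main part of the assertion, since the last term of (6.3) changes by only $O(\lambda^2/N)$ between the bandwidths. By (6.2), the contribution of $\mathcal G$ to the third term is $O(\lambda^2\delta^3M^{-1/2})=o(\lambda^2/M)$. By (7.2) and Lemma 3.2, the fourth term changes by $o(\lambda^2/M)+O_\prec(M^{-3/2})$. □

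**Proof of Theorem 1.3.** Here $M\delta^4\to\infty$, so $\mathbb E\|W\|^2=o(\delta^4)$. Consider any sequence of bandwidths with $\operatorname{MISE}(h)=o(\delta^4)$. Lemma 7.1 shows that eventually $h<\delta$, and then (1.3) shows that $\lambda\to0$.

Now $\operatorname{MISE}(0)=o(\delta^4)$, and $\Psi_d$ is continuous at $0$. So (1.4) shows that no sequence of bandwidths improves on $h=0$ to first order. It also shows that sufficiently small positive bandwidths match $h=0$. This proves the first assertion.

Suppose next that $M\delta^6\to0$, and put

$$\lambda_*^2=\frac{h_*^2}{\delta^2}=\frac{2\gamma_d}{\|\Delta f\|^2M\delta^4}.$$

Then $\lambda_*\to0$ and $\operatorname{MISE}(h_*)=o(\delta^4)$. Hence $\operatorname{MISE}(h)\le\operatorname{MISE}(h_*)$ forces $\lambda\to0$. The ratio of $M^{-3/2}$ to $\lambda_*^2/M$ is $O(M^{1/2}\delta^4)=O(\delta)$, so the last error term in Lemma 7.2 is $o(\lambda_*^2/M)$.

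We apply Lemmas 7.2 and 6.1 to the larger and the smaller of $h$ and $h_*$. With $x=h^2/h_*^2$, the result is

$$0\ge\operatorname{MISE}(h)-\operatorname{MISE}(h_*)=\frac{\gamma_d\lambda_*^2}{2M}\big\{(x-1)^2+o(1+x^2)\big\}.$$

Therefore $x\to1$. □
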